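# A square-root barrier for conic approximations of robust two-stage constraints

Claude

*Autonomous unpublished manuscript*

A robust constraint that is convex in $L$ uncertain parameters is usually replaced by a conservative conic system of polynomial size. We determine the worst-case cost of this replacement, up to logarithmic factors, for two-stage linear constraints in which the uncertain parameters may multiply the first-stage decisions. For every polynomial size bound, we give an explicit constraint of size polynomial in $L$ on which every conservative formulation within that bound has tightness factor $\Omega(\sqrt L/\log L)$, under box as well as ellipsoidal uncertainty. The formulation may combine linear, conic quadratic, semidefinite, exponential and power cone constraints. No complexity assumption is used. For box uncertainty, linear decision rules attain the bound up to logarithmic factors. We also find the exact exponent for every $\ell_q$ ball.

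*Key words*: robust optimization, linear decision rules, tightness factor, semidefinite extension complexity

## 1. Introduction

### 1.1. Problem Formulation

Roos et al. study the constraint

$$f\big(A(x)\zeta+b(x)\big)\le 0\qquad\forall \zeta\in U, \tag{1}$$

with $f$ convex, $A$ and $b$ affine, and $U\subseteq\mathbb R^L$. Let $\mathcal X(U)$ be the set of all $x$ that satisfy (1), and let the nominal value of $\zeta$ be zero. A set $\mathcal S$ is a *conservative approximation with tightness factor* $\rho\ge1$ if

$$\mathcal X(\rho U)\subseteq\mathcal S\subseteq\mathcal X(U).$$

Optimizing over $\mathcal S$ is then safe, and it costs no more than enlarging the uncertainty set by the factor $\rho$.

We focus on finite functions of the form

$$f(u)=\min_\lambda\ \max_{i=1,\dots,m}\,(u+C\lambda)_i . \tag{2}$$

For these, (1) is a two-stage linear constraint with fixed recourse: for each $\zeta\in U$ there must be a $\lambda$ with $A(x)\zeta+b(x)+C\lambda\le0$.

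Our question is how small $\rho$ can be made by any tractable formulation. A *formulation of size $N$ and arity $\kappa$* is a description

$$\mathcal S=\big\{x \,\big|\, \exists v:\ \mathcal L_0(x,v)=0,\ \ \mathcal M(x,v)\succeq0,\ \ \mathcal L_j(x,v)\in\mathcal K_j,\ j=1,\dots,N\big\}. \tag{3}$$

Here all maps are affine, $\mathcal M$ is a symmetric matrix of order $N$, and each $\mathcal K_j$ is an arbitrary convex subset of $\mathbb R^\kappa$. Equations and auxiliary variables are free of charge, and the coefficients need not be computable. Conic quadratic and semidefinite constraints enter as blocks of $\mathcal M$. Exponential and power cone constraints have arity three.

### 1.2. Literature

Roos et al. turn (1) into an adjustable robust constraint and apply a lifted linear decision rule. Their experiments show small errors, and their Appendix D points to the lack of guarantees for such rules. Stronger approximations of two-stage problems use polynomial rules (Bertsimas et al. 2011) or copositive programming (Xu and Burer 2018). For convex quadratic constraints, semidefinite approximations have constant or logarithmic tightness factors on boxes and on intersections of concentric ellipsoids (Ben-Tal et al. 2002). One might hope for something similar for (2).

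Several kinds of lower bound are known, and none of them excludes this.

- Bertsimas and Goyal (2012) prove square-root upper and lower bounds on the cost of affine policies in a model with nonnegative data. The lower bound concerns that class of policies only.
- If the constraint is accessible only through an oracle, the best factor for a box is $\Theta(\sqrt{L/\log L})$ (Khot and Naor 2008, Eisenbrand et al. 2026). A formulation, however, can use the matrix $C$.
- Hardness results for related norm maximization problems, such as that of Bhattiprolu (2026), rest on complexity assumptions.
- Fawzi (2021) and Song and Parrilo (2021) give unconditional bounds for approximating the semidefinite cone. They cover formulations built from linear inequalities or small semidefinite blocks.

The closest earlier work is that of Lee et al. (2015). They prove lower bounds for general semidefinite relaxations of combinatorial problems by replacing every variable with many copies and extracting a sum of squares of low degree. Kothari and Lin (2026) obtain exponential bounds for constraint satisfaction problems.

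Our Lemma 2 is a variant of the argument of Lee et al. Their theorem does not give the exponent $1/2$ directly, because copying the uncertain parameters would increase $L$ polynomially. We copy only the dual variables of the recourse problem. The uncertain parameters are handled by the argument behind Pisier's bound on the Rademacher projection (Pisier 1989, Chapter 2). The main new ingredient, which joins these two arguments, is the network of Lemma 3.

### 1.3. Contributions

- We prove that polynomial-size formulations cannot guarantee a tightness factor below order $\sqrt L/\log L$ for the class (1)–(2) under box or ellipsoidal uncertainty. The hard constraint has size polynomial in $L$, with an exponent that depends on the permitted size and arity of the formulation.
- We show that, for every function (2), the approximation of Roos et al. has tightness factor $\sqrt{2L\log(2m)}$ on a box. In the worst case over this class it is therefore optimal up to logarithmic factors.
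- We determine the worst-case exponent for every $\ell_q$ ball. It equals $\min\{1/2,\,1-1/q\}$.

### 1.4. Paper organization and notation

Section 2 treats box uncertainty and derives the lower bound from three lemmas. Section 3 covers other uncertainty sets. The lemmas are proved in Appendices A–C.

**Notation.** $B_q$ is the unit ball of $\ell_q^L$, $\mathbf 1$ is the all-ones vector, and $\circ$ is the entrywise product. For matrices, $\|\cdot\|$ is the Frobenius norm. Expectations over finite sets are uniform unless stated otherwise. The character of a Boolean cube indexed by a set $I$ is $\chi_I$. A nonzero vector is *short* if its entries lie in $\{0,\pm1\}$ and at most three of them are nonzero. The set of short vectors in $\mathbb R^n$ is $\mathcal T_n$, so $|\mathcal T_n|\le 2n^3$.

## 2. The Robust Counterpart

### 2.1. Conservative Approximation

We first bound the conservatism of linear decision rules. The box is written in standard form as $\zeta=\zeta^+-\zeta^-$, with $\zeta^\pm\ge0$ and $\zeta^++\zeta^-=\mathbf 1$.

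**THEOREM 1.** *Let $f$ be given by (2) and let $U=B_\infty$. The approximation in Theorem 2 of Roos et al. has tightness factor $\rho=\sqrt{2L\log(2m)}$.*

*Proof.* Fix $x$. Write $b=b(x)$, and let $A_t$ be the $t$-th column of $A=A(x)$. Since $f$ is positively homogeneous, setting $u=r=0$ in the system of Roos et al. reduces it to

$$f\Big(b+\sum_t V_t\Big)\le0,\qquad f(\pm A_t-V_t)\le0,\quad t=1,\dots,L.$$

This holds with $V_t=|A_t+C\lambda_t|$ whenever

$$b+C\lambda_0+\sum_t|A_t+C\lambda_t|\le0. \tag{4}$$

It thus suffices to solve (4) for $x\in\mathcal X(\rho B_\infty)$.

If (4) has no solution, Farkas' lemma gives $\bar y\ge0$ and a matrix $Z$ with columns $Z_t$ such that

$$|Z_t|\le\bar y,\qquad C^\top\bar y=0,\qquad C^\top Z=0,\qquad b^\top\bar y+\sum_tA_t^\top Z_t>0.$$

For $\zeta\in\{\pm1\}^L$ put $s(\zeta)=\max_{i:\bar y_i>0}|(Z\zeta)_i|/\bar y_i$. The function $s$ is even, and $\mathbb E s\le\rho$ by the maximal inequality for sub-Gaussian variables.

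The vector $y=s(\zeta)\bar y+Z\zeta$ is nonnegative and satisfies $C^\top y=0$. Hence $y^\top(b+\rho A\zeta)\le0$. Averaging over $\zeta$ yields

$$(\mathbb Es)\,b^\top\bar y+\rho\sum_tA_t^\top Z_t\le0.$$

Feasibility at $\zeta=0$ gives $b^\top\bar y\le0$, so we may replace $\mathbb Es$ by $\rho$. This contradicts the strict inequality above. □

The random sign argument follows Nemirovski et al. (1999). System (4) is the usual affine recourse policy, whose relation to dual decision rules is described by Bertsimas and de Ruiter (2016).

### 2.2. Lower Bound for All Formulations

The hard constraint is a capacity problem. There are $n$ goods and one activity for every short vector. The first-stage decision $x=(X,w)$ consists of capacities $w$ and a matrix $X\in\mathbb R^{n\times L}$ that converts the uncertain parameters into net demands. The constraint reads

$$\forall\zeta\in U\ \ \exists\lambda:\qquad \sum_{a\in\mathcal T_n}\lambda_a\,a=X\zeta,\qquad |\lambda_a|\le w_a\quad\forall a\in\mathcal T_n. \tag{5}$$

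It has the form (1)–(2) with $m=O(n^3)$. We denote its feasible set by $\mathcal X_n(U)$. By linear programming duality, $(X,w)\in\mathcal X_n(U)$ if and only if $w\ge0$ and

$$\sum_{a\in\mathcal T_n}w_a|a^\top z|-z^\top X\zeta\ \ge\ 0\qquad\forall z\in\mathbb R^n,\ \zeta\in U. \tag{6}$$

**THEOREM 2.** *For every integer $\kappa\ge1$ there are constants $c_\kappa,C_\kappa>0$ with the following property. Let $L\ge2$, $n\ge L^{C_\kappa}$ and $R\ge1$. If $\mathcal S$ has a formulation of size at most $n^\kappa$ and arity $\kappa$, and*

$$\mathcal X_n(RB_2)\subseteq\mathcal S\subseteq\mathcal X_n(B_\infty),$$

*then $R\ge c_\kappa L/\log n$. In particular, for $U=B_\infty$, every conservative approximation of (5) with such a formulation has tightness factor*

$$\rho\ \ge\ c_\kappa\,\frac{\sqrt L}{\log n}.$$

The last claim follows by taking $R=\rho\sqrt L$. For $n=\lceil L^{C_\kappa}\rceil$, the bounds of Theorems 1 and 2 differ by a factor $O(\log^{3/2}L)$.

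### 2.3. From Formulations to Decision Rules

The proof extracts from any formulation a decision rule with polynomially many basis functions, and then shows that no such rule performs well. The extraction has three steps.

The first step is an approximate, rescaled form of the factorization theorem for conic lifts (Gouveia et al. 2013, Fiorini et al. 2015). Rescalings of this kind appear in Briët et al. (2015) and Lee et al. (2015).

**LEMMA 1.** *Let $\mathcal S$ have a formulation of size $N$ and arity $\kappa$. Let $(x_\omega)$ be a finite family of points of $\mathcal S$. Let $(s_\iota)$ be a finite family of affine functions that are nonnegative on $\mathcal S$ and satisfy $s_\iota(x_\omega)\le1/4$. For every $\beta\ge4$ there are positive semidefinite matrices $G_\iota,H_\omega$ of order $N'\le N+N(3N\beta)^{\kappa+1}$ with*

$$|\operatorname{tr}(G_\iota H_\omega)-s_\iota(x_\omega)|\le1/\beta,\qquad \operatorname{tr}G_\iota\le1,\qquad H_\omega\preceq N'I,\qquad \mathbb E_\omega H_\omega\preceq I .$$

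For the second step, divide $n_0\beta$ coordinates into $n_0$ blocks of size $\beta$. A *selection* $S$ picks one coordinate from each block, and $z_S\in\mathbb R^{n_0}$ is the selected part of $z$.

**LEMMA 2.** *For every integer $k\ge4$ there is a constant $C'_k$ such that the following holds for $n_0\ge2$ and $\beta\ge n_0^{C'_k}$. Let $\sigma$ range over a finite set, and let $g_\sigma:\{0,1\}^{n_0}\to[0,1/4]$ have degree at most three. Let $G(z)$, for $z\in\{0,1\}^{n_0\beta}$, and $H(S,\sigma)$ be positive semidefinite matrices of order $N'\le\beta^{k/4}$ with*

$$|\operatorname{tr}(G(z)H(S,\sigma))-g_\sigma(z_S)|\le1/\beta,\qquad\operatorname{tr}G(z)\le1,\qquad H(S,\sigma)\preceq N'I,\qquad\mathbb EH\preceq I .$$

*Then there are matrix-valued polynomials $Q_S$ of degree at most $k$ and numbers $\epsilon_S\ge0$, both independent of $\sigma$, such that $\|Q_S(y)\|^2\le\beta$ on $\{0,1\}^{n_0}$ and*

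*(a) $\|H(S,\sigma)^{1/2}Q_S(y)\|^2\le g_\sigma(y)+\epsilon_S$ for all $S,\sigma,y$, where $\mathbb E\epsilon_S\le\beta^{-1/10}$;*

*(b) $\mathbb E_{S,\sigma}\max_y\big|\,\|H(S,\sigma)^{1/2}Q_S(y)\|^2-g_\sigma(y)\big|\le\beta^{-1/10}$.*

Part (a) holds for every $\sigma$, which will allow us to correlate $\sigma$ with the uncertain parameters.

The third step encodes a linear system $D\nu=0$ by short equations. The encoding forces a sum of squares of low degree to behave like a nonnegative linear combination of the variables $\nu_j$.

**LEMMA 3.** *For every integer $k\ge1$ there is a constant $C''_k$ with the following property. Let $D\in\{0,\pm1\}^{p\times r}$ have no zero row, with $D\mathbf 1=0$ and $r\ge p\ge2$. Then there exist*

- *an integer $n_0\le r^{C''_k}$ and linear forms $\nu_j(y)=\sum_{l\in\mathcal I_j}y_l$ on $\mathbb R^{n_0}$, for disjoint sets $\mathcal I_1,\dots,\mathcal I_r$;*
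- *a sum $\pi(y)$ of at most $r^{C''_k}$ terms $|a^\top y|$ with $a$ short;*
- *functionals $\psi_j(Q)=\sum_l\big\|\sum_{y\in\{0,1\}^{n_0}}c_{jl}(y)Q(y)\big\|^2$, $j=1,\dots,r$, with finitely many fixed real coefficients,*

*such that $\|D\nu(y)\|_1\le\pi(y)$ for all $y\in\mathbb R^{n_0}$, and the following holds for every matrix-valued polynomial $Q$ of degree at most $k$ on $\{0,1\}^{n_0}$.*

*(a) $\psi_j(Q)\le n_0\max_y\|Q(y)\|^2$.*

*(b) Let $\gamma\in[-r,r]^r$, $\epsilon\ge0$, and $\mu\in\{0,1\}^r$ with $D\mu=0$. If $\|Q\|^2\le\pi+\gamma^\top\nu+\epsilon$ on the cube, then*

$$\sum_j\mu_j\psi_j(Q)\le\gamma^\top\mu+1+4\epsilon .$$

*(c) If, in addition, $\|Q\|^2\ge\pi+\gamma^\top\nu-\epsilon$ on the cube, then $\sum_j\mu_j\psi_j(Q)\ge\gamma^\top\mu-1-4\epsilon$.*

### 2.4. Proof of Theorem 2

Set $k=8(\kappa+2)^2$. Implicit constants depend only on $\kappa$.

**Step 1: a family of feasible points.** Let $F\in\{\pm1\}^{p\times L}$ be a matrix whose uniformly random row has unbiased, four-wise independent entries. Such a matrix exists with $p=O(L^2)$ (Alon et al. 1986). Its columns are orthogonal, so $p\ge L$.

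A random entry of $Fv$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. Hölder's inequality gives

$$\|Fv\|_1\ge \tfrac p2\|v\|_2\qquad\forall v\in\mathbb R^L. \tag{7}$$

Apply Lemma 3 to $D=[\,F,\,-F,\,-I,\,I\,]$, which has $r=2L+2p$ columns. Label the four groups of columns $(t,+)$, $(t,-)$, $[i,+]$ and $[i,-]$. Define

$$v_t(y)=\nu_{(t,+)}(y)-\nu_{(t,-)}(y),\qquad h(y)=\pi(y)+\sum_{i=1}^p\ \sum_{l\in\mathcal I_{[i,+]}\cup\,\mathcal I_{[i,-]}}|y_l| .$$

Since $(D\nu)_i=(Fv)_i-\nu_{[i,+]}+\nu_{[i,-]}$, we have

$$h(y)\ge\|Fv(y)\|_1\ge\tfrac p2\|v(y)\|_2\qquad\forall y\in\mathbb R^{n_0}. \tag{8}$$

Put $\theta=p/(2R)$ and $g(y,\xi)=h(y)-\theta\,\xi^\top v(y)$. For $y\in\{0,1\}^{n_0}$ and $\xi\in\{\pm1\}^L$,

$$g(y,\xi)=\pi(y)+\gamma^\top\nu(y),\qquad\gamma_{[i,\pm]}=1,\quad\gamma_{(t,\pm)}=\mp\theta\xi_t . \tag{9}$$

Here $|\gamma_j|\le r$. On this domain $g$ has degree at most three in $y$, and it is bounded by a number $M=L^{O(1)}$ that does not depend on $R$.

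Let $\beta=\lfloor n/n_0\rfloor$, and use only the first $n_0\beta$ goods. For each selection $S$ and each $\sigma\in\{\pm1\}^L$, choose $x^{S,\sigma}=(X,w)$ with $w\ge0$ such that

$$\sum_aw_a|a^\top z|=h(z_S),\qquad X^\top z=\theta\,\sigma\circ v(z_S)\qquad\forall z\in\mathbb R^n .$$

At this point the left-hand side of (6) equals $g(z_S,\sigma\circ\zeta)$. By (8) it is nonnegative whenever $\|\zeta\|_2\le R$. Hence $x^{S,\sigma}\in\mathcal X_n(RB_2)\subseteq\mathcal S$.

**Step 2: a decision rule.** Because $\mathcal S\subseteq\mathcal X_n(B_\infty)$, inequality (6) is valid on $\mathcal S$ for all $z\in\{0,1\}^{n_0\beta}$, padded with zeros, and all $\zeta\in\{\pm1\}^L$. Divide these inequalities by $4M$ and apply Lemma 1. This gives matrices $G(z,\zeta)$ and $H(S,\sigma)$ of order $N'\le n^{(\kappa+2)^2}$.

Take $C_\kappa$ so large that

$$\beta\ge\sqrt n,\qquad\beta\ge n_0^{C'_k},\qquad 4M\beta^{-1/10}\le\tfrac14 .$$

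Then $N'\le\beta^{k/4}$. Apply Lemma 2 separately for each $\zeta$, and multiply the resulting polynomials by $\sqrt{4M}$.

Write $H=H(S,\sigma)$ and $\xi=\sigma\circ\zeta$. We obtain polynomials $Q_{S,\zeta}$ with $\|Q_{S,\zeta}\|^2\le4M\beta$ such that, for all $y\in\{0,1\}^{n_0}$,

$$\|H^{1/2}Q_{S,\zeta}(y)\|^2\le g(y,\xi)+\epsilon_{S,\zeta},\qquad\mathbb E\,\epsilon_{S,\zeta}\le\tfrac14, \tag{10}$$

$$\big|\,\|H^{1/2}Q_{S,\zeta}(y)\|^2-g(y,\xi)\big|\le\epsilon'_{S,\sigma,\zeta},\qquad\mathbb E\,\epsilon'_{S,\sigma,\zeta}\le\tfrac14 . \tag{11}$$

Abbreviate $\psi_j=\psi_j(H^{1/2}Q_{S,\zeta})\ge0$ and set $\eta_i=\psi_{[i,+]}-\psi_{[i,-]}$.

By the form of the functionals, $\psi_j=\operatorname{tr}(H\Psi_j)$ for a matrix $\Psi_j\succeq0$ that depends only on $(S,\zeta)$ and has trace $\psi_j(Q_{S,\zeta})$. Lemma 3(a) therefore gives

$$\eta_i=\operatorname{tr}\big(H(S,\sigma)\,\Gamma_i(S,\zeta)\big),\qquad\|\Gamma_i(S,\zeta)\|\le8n_0M\beta . \tag{12}$$

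This is the decision rule. For fixed $S$, its basis functions are the entries of $\Gamma_i(S,\cdot)$, and only their coefficients depend on $\sigma$.

**Step 3: the rule is bounded and nearly meets the demand.** We apply Lemma 3 with the vector $\gamma$ from (9) and three kinds of $\mu$.

First let $\mu$ be supported on $[i,+]$ and $[i,-]$. By (10),

$$|\eta_i|\le\psi_{[i,+]}+\psi_{[i,-]}\le3+4\epsilon_{S,\zeta}. \tag{13}$$

Next let $\mu$ be supported on $(t,+)$ and $(t,-)$. By (11), $\psi_{(t,+)}+\psi_{(t,-)}\le1+4\epsilon'$.

Finally, fix a sign $s$, and let $\mu$ be supported on $(t,s)$ and on the columns $[i,sF_{it}]$, $i=1,\dots,p$. Then $D\mu=0$, and (11) gives

$$\Big|\psi_{(t,s)}+\sum_i\psi_{[i,sF_{it}]}-(p-s\theta\xi_t)\Big|\le1+4\epsilon' .$$

Subtract the two cases of $s$ and use the bound on $\psi_{(t,+)}+\psi_{(t,-)}$. The result is

$$\Big|2\theta\xi_t+\sum_iF_{it}\eta_i\Big|\le3(1+4\epsilon').$$

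Multiply by $\xi_t$, sum over $t$, and take expectations:

$$2\theta L\ \le\ 6L+\sum_{i=1}^p\Big|\,\mathbb E\Big[\eta_i\sum_tF_{it}\sigma_t\zeta_t\Big]\Big| . \tag{14}$$

**Step 4: each term in (14) is logarithmic.** Fix $i$ and define the polynomial

$$\phi(u)=\mathbb E\Big[\eta_i\prod_{t=1}^L(1+uF_{it}\sigma_t\zeta_t)\Big]=\sum_l\phi_lu^l .$$

The $i$-th term in (14) is $|\phi_1|$. For $|u|\le1$, the product is a probability density under which $(S,\zeta)$ is still uniform. Thus (13) implies $|\phi(u)|\le4$ on $[-1,1]$.

Let hats denote Fourier coefficients in $\sigma$ and in $\zeta$, respectively. By (12), the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_l|\phi_l|\le\mathbb E_S\sum_{I\subseteq\{1,\dots,L\}}\|\widehat H(S,I)\|\,\|\widehat\Gamma_i(S,I)\|\le(N')^{3/2}\cdot8n_0M\beta\le2^J$$

for a positive integer $J=O(\log n)$.

On $[-1/2,1/2]$, deleting the terms of degree above $J$ changes $\phi$ by at most one. The truncated polynomial is therefore bounded by $5$ there. Bernstein's inequality bounds its derivative at zero by $10J$, so $|\phi_1|\le10J$.

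Substituting in (14) and using $p\ge L$ gives $pL/R\le16pJ$. Hence $R\ge L/(16J)$. □

## 3. Extension to other uncertainty sets

Theorem 2 compares a ball with a box, so it applies to any set that lies between multiples of the two. The accompanying upper bound is a standard scenario construction.

**THEOREM 3.** *Let $U$ be convex with $R_\infty B_\infty\subseteq U\subseteq R_2B_2$ and $R_\infty>0$.*

*(a) Let $L\ge2$ and $n\ge L^{C_\kappa}$. Every conservative approximation of (5) with a formulation of size at most $n^\kappa$ and arity $\kappa$ has tightness factor at least*

$$c_\kappa\,\frac{R_\infty}{R_2}\,\frac{L}{\log n}.$$

*(b) For every convex $f$, fewer than $4L$ copies of the constraint at fixed scenarios form a conservative approximation of (1) with tightness factor $R_2/R_\infty$. For $U=B_q$, the factor $L^{1-1/q}$ is attained with $2L$ copies.*

*Proof.* (a) Apply Theorem 2 to the image of $\mathcal S$ under $(X,w)\mapsto(R_\infty X,w)$, with $R=\rho R_2/R_\infty$.

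(b) Take a Hadamard matrix of order $s$, where $L\le s<2L$. Let $h_1,\dots,h_s$ be its rows, truncated to $L$ entries. Then

$$\zeta=\sum_i\frac{h_i^\top\zeta}{s}\,h_i,\qquad\sum_i\frac{|h_i^\top\zeta|}{s}\le\|\zeta\|_2 .$$

So $U$ lies in the convex hull of the points $\pm R_2h_i$, and these points lie in $(R_2/R_\infty)U$. Impose the constraint at these points and use convexity of $f$. For $B_q$, use the points $\pm L^{1-1/q}e_t$ instead. □

Table 1 lists the consequences. The last row is the budget set used in the experiments of Roos et al.

| Uncertainty set | Lower bound, up to a constant | Attained by scenarios |
|---|---|---|
| $B_q$, $2\le q\le\infty$ | $\sqrt L/\log L$ | $\sqrt L$ |
| $B_q$, $1\le q\le2$ | $L^{1-1/q}/\log L$ | $L^{1-1/q}$ |
| $B_\infty\cap\Gamma LB_1$, $0<\Gamma\le1$ | $\sqrt{\Gamma L}/\log L$ | $\sqrt{L/\Gamma}$ |

**Table 1** Tightness factors for (5) with $n=\lceil L^{C_\kappa}\rceil$. The scenario formulations have size $O(Ln^3)$.

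The lower bound has three limits. It concerns a single formulation of the feasible set, fixed before the objective is known, and does not restrict cutting-plane methods. It uses the dependence of $A$ on $x$, and does not cover pure right-hand side uncertainty. Finally, it is a worst-case statement about the class (2), so particular functions $f$ may admit much tighter approximations.

## Appendix A: Proof of the Factorization

*Proof of Lemma 1.* For each $x_\omega$ choose a witness $v_\omega$ in (3). Restrict the formulation to the affine hull of the points $(x_\omega,v_\omega)$, and replace each $\mathcal K_j$ by the polytope spanned by the points $\mathcal L_j(x_\omega,v_\omega)$. This can only shrink $\mathcal S$.

Remove the common kernel of the matrices $\mathcal M(x_\omega,v_\omega)$. The average of the witnesses then satisfies the matrix inequality strictly, and all other constraints are linear. Strong duality with dual attainment gives

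$$s_\iota(x_\omega)=\operatorname{tr}\big(G^0_\iota\,\mathcal M(x_\omega,v_\omega)\big)+\sum_{j=1}^N\ell_{\iota j}\big(\mathcal L_j(x_\omega,v_\omega)\big).$$

Here $G^0_\iota\succeq0$, and each $\ell_{\iota j}$ is affine and nonnegative on the $j$-th polytope.

For fixed $j$, the $j$-th summand is a matrix indexed by $(\iota,\omega)$, of rank at most $\kappa+1$ and with entries in $[0,1]$. Choose a maximal set of its rows at mutual distance above $1/(N\beta)$ in the maximum norm. A volume comparison shows that this set has at most $(3N\beta)^{\kappa+1}$ members. Replace every row by a nearest member.

A nonnegative matrix with $s$ distinct rows factors through nonnegative diagonal matrices of order $s$. Taking direct sums gives matrices $G_\iota,H_\omega$ of the stated order and accuracy.

It remains to rescale. Restrict all matrices to the span of the ranges of the $H_\omega$. Let $\bar H=\mathbb EH_\omega$, and let $H^*$ maximize the determinant over the convex hull of the $H_\omega$. First-order optimality gives $\operatorname{tr}((H^*)^{-1}H_\omega)\le N'$, so $H_\omega\preceq N'H^*$.

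With $E=\bar H+H^*$, replace $H_\omega$ by $E^{-1/2}H_\omega E^{-1/2}$ and $G_\iota$ by $E^{1/2}G_\iota E^{1/2}$. The inner products do not change, and both bounds on $H_\omega$ hold. The new trace of $G_\iota$ is $\operatorname{tr}(G_\iota E)\le2(1/4+1/\beta)\le1$. □

## Appendix B: Proof of the Low-Degree Approximation

*Proof of Lemma 2.* Put $\tau=\beta^{-1/4}$ and $J=\lceil\beta^{1/8}\rceil$. For uniform $z$, let $z'$ be obtained by resampling each coordinate independently with probability $\tau$. Let $T$ be the corresponding averaging operator, and set $G_j=T^jG$.

**A smooth square root.** Since $\operatorname{tr}G_j\le1$, the numbers $E_j=\mathbb E\operatorname{tr}(G_j\log G_j)$ lie in $[-1-\log N',\,0]$. Fix $j<J$ with $E_j-E_{j+1}\le(1+\log N')/J$. Define

$$Y=T\big(G_j^{1/2}\big),\qquad\Delta(z)=G_{j+1}(z)-Y(z)^2=\mathbb E\big[(G_j(z')^{1/2}-Y(z))^2\,\big|\,z\big]\succeq0 .$$

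For positive semidefinite $P,P'$ with the range of $P$ contained in that of $P'$,

$$\operatorname{tr}(P\log P-P\log P'-P+P')\ge\|P^{1/2}-P'^{1/2}\|^2 .$$

To see this, expand both sides in eigenbases of $P$ and $P'$ and use $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$.

Apply the inequality to $P=G_j(z')$ and $P'=G_{j+1}(z)$. A conditional mean minimizes mean squared distance, so

$$\mathbb E\operatorname{tr}\Delta\le\mathbb E\big\|G_j(z')^{1/2}-G_{j+1}(z)^{1/2}\big\|^2\le E_j-E_{j+1}\le\frac{1+\log N'}J . \tag{15}$$

In $j+1$ resampling steps, $z_S$ changes with probability at most $n_0J\tau$. Therefore, with $H=H(S,\sigma)$,

$$\big|\operatorname{tr}(G_{j+1}(z)H)-g_\sigma(z_S)\big|\le n_0\beta^{-1/8},\qquad\operatorname{tr}(G_{j+1}(z)H)\le1 . \tag{16}$$

**Restriction to a selection.** Form $Y_S(y)$ by placing the matrices $Y(z)$ with $z_S=y$ side by side, ordered by the unselected coordinates. Scale it so that

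$$Y_S(y)Y_S(y)^\top=\mathbb E\big[Y(z)^2\,\big|\, z_S=y\big].$$

Write $Y_S=\sum_I\chi_IY_{S,I}$, and set

$$Q_S=\sum_{|I|\le k}\chi_IY_{S,I},\qquad e_S=\sum_{|I|>k}\|Y_{S,I}\| .$$

Since $\sum_I\|Y_{S,I}\|^2\le1$, we have $\|Q_S(y)\|^2\le(n_0+1)^k\le\beta$.

The operator $T$ multiplies the Fourier coefficient at a set $K$ by $(1-\tau)^{|K|}$. The probability that $|K\cap S|=l$ is at most $\binom{|K|}l\beta^{-l}$. Moreover, $\binom{|K|}l\tau^l(1-\tau)^{|K|}\le1$. Hence

$$\mathbb E_S\sum_{|I|=l}\|Y_{S,I}\|^2\le(\tau\beta)^{-l}.$$

As $\sum_{I\ne\emptyset}(2n_0)^{-|I|}\le1$, the Cauchy–Schwarz inequality gives, for $\beta\ge(2n_0)^4$,

$$\mathbb Ee_S^2\le\sum_{l>k}\Big(\frac{2n_0}{\tau\beta}\Big)^l\le\beta^{-k/2}.$$

It follows that $N'\,\mathbb Ee_S^2\le1/\beta$.

**The error bounds.** Set

$$\epsilon_S=n_0\beta^{-1/8}+2\sqrt{N'}e_S+N'e_S^2,$$

so that $\mathbb E\epsilon_S\le4n_0\beta^{-1/8}$. Let $d(y)=g_\sigma(y)-\|H^{1/2}Q_S(y)\|^2$.

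We have $\|H^{1/2}Y_S\|\le1$ and $\|H^{1/2}(Y_S-Q_S)\|\le\sqrt{N'}e_S$. Together with (16), this gives

$$-\epsilon_S\le d(y)\le\epsilon_S+\mathbb E\big[\operatorname{tr}(H\Delta(z))\,\big|\,z_S=y\big].$$

The left inequality proves (a).

Average over $y$, $S$ and $\sigma$, and use $\mathbb EH\preceq I$ and (15):

$$\mathbb E|d|\le(4n_0+1+\log N')\,\beta^{-1/8}.$$

The function $d$ has degree at most $2k$, and each of its Fourier coefficients is bounded by $\mathbb E_y|d|$. Hence $\max_y|d|\le(n_0+1)^{2k}\,\mathbb E_y|d|$. This proves (b) once $C'_k$ is large enough. □

## Appendix C: Proof of the Linearization

*Proof of Lemma 3.* Each equation of $D\nu=0$ will be represented by flow conservation in a network with $4k$ layers. A polynomial of degree $2k$ cannot follow a unit of flow from one end to the other. We use this to split $\|Q\|^2$ into contributions of the separate columns of $D$.

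**The network.** There are *hub types* $j=1,\dots,r$ and *inner types* $(i,l)$, with $1\le i\le p$ and $1\le l\le4k$. A node is a type together with an *address* in $\{1,\dots,\Lambda\}$, where $\Lambda$ is chosen below. For commodity $i$, include all arcs of the following kinds, regardless of addresses:

- from type $j$ to type $(i,1)$, if $D_{ij}=1$;
- from type $(i,l)$ to type $(i,l+1)$;
- from type $(i,4k)$ to type $j$, if $D_{ij}=-1$.

A *port* is a nonempty set consisting of all arcs of one commodity that enter a given node, or of all that leave it.

Introduce a variable for every node and every arc. For each port, write the equation stating that the node variable equals the sum of the arc variables. Split this equation into short equations by adding a variable for each partial sum.

Let $y$ collect all variables, and let $\pi(y)$ be the sum of the absolute residuals of the short equations. Let $\nu_j(y)$ be the sum of the node variables of type $j$.

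Add the residuals of the outgoing ports of commodity $i$ and subtract those of its incoming ports. All arc variables and inner node variables cancel, leaving $(D\nu(y))_i$. Different commodities use different ports. Hence $\|D\nu(y)\|_1\le\pi(y)$ for all real $y$.

**Random feasible flows.** Let $\mu\in\mathbb Z_+^r$ satisfy $D\mu=0$. Build a graph $\mathcal G_\mu$ with $\mu_j$ hubs of type $j$. For each $i$, match the hubs with $D_{ij}=1$ to those with $D_{ij}=-1$ in any way. Join each matched pair by a new path whose inner vertices have types $(i,1),\dots,(i,4k)$. Give all vertices independent uniform addresses $\alpha$.

Call the vertices and edges of $\mathcal G_\mu$ its *items*. For a set $\mathcal E$ of items, let $V(\mathcal E)$ consist of its vertices and the endpoints of its edges.

Suppose that $\alpha$ is injective on $V(\mathcal E)$. Define $y(\mathcal E)$ by setting the corresponding node and arc variables to one, the other node and arc variables to zero, and the partial sums to their correct values. Each port then contains at most one active arc, so $y(\mathcal E)$ is a $0/1$ vector. Moreover,

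$$y(\mathcal E)=\sum_{e\in\mathcal E}y(\{e\}),\qquad(\pi+\gamma^\top\nu)\big(y(\mathcal E)\big)\le2r|\mathcal E| . \tag{17}$$

The inequality holds because an item affects at most $r$ ports and contributes at most $r$ to $\gamma^\top\nu$. For the set of all items, $\pi=0$ and $\nu=\mu$.

Define

$$Q_{\mathcal E}=\sum_{\mathcal E'\subseteq\mathcal E}(-1)^{|\mathcal E\setminus\mathcal E'|}\,Q\big(y(\mathcal E')\big)$$

if $\alpha$ is injective on $V(\mathcal E)$, and $Q_{\mathcal E}=0$ otherwise. Put

$$Z=\sum_{|\mathcal E|\le k}Q_{\mathcal E}.$$

When all addresses are distinct, (17) shows that $Q(y(\mathcal E))$ has degree at most $k$ in the indicator vector of $\mathcal E$. Möbius inversion then gives $Z=Q(y(\mathcal G_\mu))$.

**Choice of parameters.** Let $s_0=C_0r^3$, where the integer $C_0$ depends only on $k$ and is fixed at the end. We use only graphs $\mathcal G_{s\mu}$ with $\mu\in\{0,1\}^r$ and $1\le s\le(2k+1)s_0$. Let $W$, a polynomial in $r$, bound their number of items. Set

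$$\Lambda=8kr\,W^2(2W+2)^{2k}.$$

The number of variables and the number of terms of $\pi$ are then at most $r^{C''_k}$.

Under the hypothesis of (b), inequality (17) gives $\|Z\|^2\le(2W+2)^{2k}\,2kr(1+\epsilon)$ for every $\alpha$. Two addresses coincide with probability at most $W^2/\Lambda$. On $\mathcal G_{s\mu}$ we therefore have

$$\mathbb E\|Z\|^2\le s\,\gamma^\top\mu+\epsilon+\tfrac14(1+\epsilon)\le2sr^2(1+\epsilon). \tag{18}$$

Under the hypothesis of (c), we also have

$$\mathbb E\|Z\|^2\ge s\,\gamma^\top\mu-\epsilon-\tfrac14(1+\epsilon). \tag{19}$$

**Allocating the variance.** Let $Z=\sum_KZ_K$ be the orthogonal Hoeffding decomposition with respect to the independent addresses, indexed by sets $K$ of vertices. Assign to vertex $u$ the share

$$\varphi_u=\sum_{K\ni u}\frac{\mathbb E\|Z_K\|^2}{|K|}\ \ge0,$$

which is its Shapley value (Owen 2014). Then $\mathbb E\|Z\|^2=\|\mathbb EZ\|^2+\sum_u\varphi_u$.

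The *cell* of a hub consists of the hub and the nearest $2k$ vertices on each of its paths. The cells partition the vertices.

*Claim.* For fixed $Q$ there are polynomials $P_0,P_1,\dots,P_r$ in $\mu$, of degree at most $2k$, with the following properties on every $\mathcal G_\mu$. First, $\mathbb EZ=P_0(\mu)$, and $P_0(0)=Q(0)$. Second, the shares in the cell of any hub of type $j$ sum to $P_j(\mu)$.

To prove the claim, expand $\varphi_u$ bilinearly as a sum over pairs $(\mathcal E,\mathcal E')$ of sets of at most $k$ items. A term vanishes unless $u\in V(\mathcal E)\cap V(\mathcal E')$. Its value depends only on the isomorphism class of $(u,\mathcal E,\mathcal E')$, including the vertex types.

Hence $\varphi_u$ is a fixed linear combination of numbers of injective, type-preserving homomorphisms into $\mathcal G_\mu$ that send a root to $u$. The source graphs have at most $2k$ edges and at most $2k$ components.

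By Möbius inversion over vertex partitions, an injective homomorphism count is a fixed linear combination of unrestricted homomorphism counts of quotient graphs (Lovász 2012, Chapter 5). Unrestricted counts are products over connected components.

Consider a connected source graph with at most $2k$ edges, one of whose vertices is sent to a vertex $u'$. Its image lies within distance $2k$ of $u'$. Every hub other than the one whose cell contains $u'$ is at distance at least $2k+1$. So the number of such homomorphisms depends only on the type of that hub and on the position of $u'$ in its cell.

For the root component, this number is independent of $\mu$. For every other component we sum over all $u'$, which gives a linear form in $\mu$. This proves the statement about the cells.

The same argument without a root applies to $\mathbb EZ$. Only the empty set of items contributes a constant term, namely $Q(0)$. The claim follows.

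Now define

$$\psi_j(Q)=P_j(\mathbf 1).$$

This is the total share of a cell of type $j$ in $\mathcal G_{\mathbf 1}$. Each value of each $Z_K$ is a fixed linear combination of values of $Q$, so $\psi_j$ has the required form. Furthermore,

$$\psi_j(Q)\le\mathbb E\|Z\|^2\le(2W+2)^{2k}\max_y\|Q(y)\|^2\le n_0\max_y\|Q(y)\|^2,$$

which is (a).

**The shares hardly depend on the graph.** Let $P$ be a univariate polynomial of degree at most $2k$ with values in a Euclidean space. Lagrange interpolation of $P(s_0\,\cdot)$ at $1,\dots,2k+1$ gives

$$\|P(1)-P(0)\|\le\frac{c}{s_0}\max_{1\le l\le2k+1}\|P(ls_0)\|, \tag{20}$$

with $c$ depending only on $k$.

Assume the hypothesis of (b). On $\mathcal G_{s\mu}$, the claim gives

$$\mathbb E\|Z\|^2=\|P_0(s\mu)\|^2+s\sum_j\mu_jP_j(s\mu). \tag{21}$$

All terms are nonnegative. By (18), for integers $1\le s\le(2k+1)s_0$,

$$0\le P_j(s\mu)\le2r^2(1+\epsilon)\quad\text{if }\mu_j=1,\qquad\|P_0(s\mu)\|^2\le2sr^2(1+\epsilon).$$

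The same bounds hold with $\mathbf 1$ in place of $\mu$.

Apply (20) along the rays through $\mu$ and through $\mathbf 1$, which meet at zero. For $\mu_j=1$ this gives

$$|P_j(\mu)-\psi_j(Q)|\le\frac{4cr^2(1+\epsilon)}{s_0}.$$

Since $\|P_0(0)\|^2=\|Q(0)\|^2\le\epsilon$, it also gives

$$\|P_0(\mu)\|^2\le2\epsilon+\frac{4c^2(2k+1)r^2(1+\epsilon)}{s_0}.$$

For $C_0$ large enough, we conclude that

$$\Big|\sum_j\mu_j\big(P_j(\mu)-\psi_j(Q)\big)\Big|\le\tfrac14(1+\epsilon),\qquad\|P_0(\mu)\|^2\le2\epsilon+\tfrac14(1+\epsilon).$$

Insert these estimates in (21) with $s=1$. Inequality (18) yields (b), and inequality (19) yields (c). □

## References

Alon N, Babai L, Itai A (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7(4):567–583.

Ben-Tal A, Nemirovski A, Roos C (2002) Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization* 13(2):535–560.

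Bertsimas D, de Ruiter FJCT (2016) Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds. *INFORMS Journal on Computing* 28(3):500–511.

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134(2):491–531.

Bertsimas D, Iancu DA, Parrilo PA (2011) A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control* 56(12):2809–2824.

Bhattiprolu V (2026) Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531.

Briët J, Dadush D, Pokutta S (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* 153(1):179–199.

Eisenbrand F, Rothvoss T, Russo M, Skorupinski R (2026) Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183.

Fawzi H (2021) On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research* 46(4):1479–1489.

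Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38(2):248–264.

Khot S, Naor A (2008) Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing* 38(4):1448–1463.

Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567–576.

Lovász L (2012) *Large Networks and Graph Limits* (American Mathematical Society).

Nemirovski A, Roos C, Terlaky T (1999) On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86(3):463–473.

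Owen AB (2014) Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2(1):245–251.

Pisier G (1989) *The Volume of Convex Bodies and Banach Space Geometry* (Cambridge University Press).

Roos E, Ben-Tal A, de Ruiter FJCT, den Hertog D, Zhen J. Tractable approximation of hard uncertain optimization problems. Manuscript.

Song D, Parrilo PA (2021) On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

Xu G, Burer S (2018) A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Computational Optimization and Applications* 70(1):33–59.
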